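\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\setA}{\mathscr{A}}
\newcommand{\setB}{\mathscr{B}}
\newcommand{\algE}{\mathscr{E}}
\newcommand{\algM}{\mathscr{M}}
\newcommand{\setN}{\mathscr{N}}

\title{Upper minimax joint spectral radius and stabilizability of linear switching systems by recurrent controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
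\maketitle

\begin{abstract}
Consider matrix products $A_nB_n\cdots A_1B_1$ with disturbances $A_i$ from a compact set of matrices $\setA$ and controls $B_i$ from a finite set of matrices $\setB$. Kozyakin proved, for finite $\setA$ and $\setB$, that the upper minimax joint spectral radius $\eta(\setA,\setB)$ is less than $1$ if and only if some periodic sequence of controls makes these products tend to zero for all disturbances.

We show that in this criterion `periodic' can be replaced by `recurrent' (every initial segment of the sequence occurs again), with no further assumptions on the matrices. Moreover, it is enough that the spectral radii of the products have upper limit less than $1$. This follows from a Berger--Wang theorem along recurrent sequences: against each recurrent control there is a disturbance such that, for every $\varepsilon>0$, the spectral radius of the $n$th product is at least $(1-\varepsilon)\eta(\setA,\setB)^n$ for infinitely many $n$. Recurrent switching patterns are exactly those for which this lower bound holds for all matrices. The stabilizability criterion can fail for a control that is recurrent only from its second term on.
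\end{abstract}

\section{Introduction}

The largest growth rate of products of matrices from a compact set $\Sigma$ of square matrices is measured by the joint spectral radius~\cite{RS,Jungers}
\[
\rho(\Sigma)=\lim_{n\to\infty}\max\left\{\|X_n\cdots X_1\|^{\frac1n}:~X_i\in\Sigma\right\}.
\]
In a control system, some factors are chosen by a controller and the others by a disturbance. For such systems Kozyakin~\cite{K1} introduced the lower and upper minimax joint spectral radii
\begin{align*}
\mu(\setA,\setB)&=\lim_{n\to\infty}\max_{A_i\in\setA}\min_{B_i\in\setB}\|A_nB_n\cdots A_1B_1\|^{\frac1n},\\
\eta(\setA,\setB)&=\lim_{n\to\infty}\min_{B_i\in\setB}\max_{A_i\in\setA}\|A_nB_n\cdots A_1B_1\|^{\frac1n},
\end{align*}
and proved two criteria for finite sets $\setA$ and $\setB$. First, $\mu(\setA,\setB)<1$ if and only if each sequence $\{A_n\}$ can be answered by a sequence $\{B_n\}$ for which the products tend to zero. Second, $\eta(\setA,\setB)<1$ if and only if a single \emph{periodic} sequence $\{B_n\}$ does this for all $\{A_n\}$.

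Periodicity is essential to the proof of the second criterion. It allows one to group the factors by periods and to apply the classical theory to one fixed set of matrices. Whether the restriction is needed was asked in~\cite[Question~1]{K2}. The later papers~\cite{K3,K4} treat boundedness of the products when the control may depend on the disturbance, and we know of no published extension of the second criterion beyond periodic controls for general matrices.

In this paper we prove the second criterion for all \emph{recurrent} controls, that is, for sequences in which every initial segment occurs again. No bound on the return times is required. The set $\setB$ is finite, the set $\setA$ is compact, and the matrices are otherwise arbitrary. The criterion follows from a quantitative statement: against every recurrent control there is a disturbance such that, for each $\varepsilon>0$,
\[
\rho(A_nB_n\cdots A_1B_1)\ge(1-\varepsilon)\,\rho(\setA B_n\cdots\setA B_1)\quad\text{for infinitely many } n.
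\]
On the left stands the spectral radius of one matrix, and on the right the joint spectral radius of all products compatible with the control. For $\setB=\{I\}$ this is a form of the Berger--Wang theorem~\cite{BW} contained in the work of Morris~\cite[Theorem~2.3]{Morris}, and the periodic case reduces to that one. As in Elsner's proof~\cite{Elsner} of the Berger--Wang theorem, we combine a block triangular form with extremal norms. The main new step is to obtain a suitable block form along an arbitrary recurrent sequence of sets of matrices.

The paper is arranged as follows. Section~\ref{S:systems} gives the definitions and explains why the argument for periodic controls does not carry over. Section~\ref{S:main} states the main results, Theorems~\ref{T:crit} and~\ref{T:BW}. Section~\ref{S:other} derives a spectral formula for $\eta(\setA,\setB)$ and shows what fails without recurrence (Theorems~\ref{T:exact} and~\ref{T:oneterm}). Section~\ref{S:comments} contains comments and open problems. The proofs are collected in Section~\ref{S:proofs}.

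\section{Stabilizability of controlled linear switching systems}\label{S:systems}

Throughout the paper, $\setA$ is a nonempty compact set of real $(N\times M)$-matrices and $\setB$ is a nonempty finite set of real $(M\times N)$-matrices. We consider the system
\begin{equation}\label{E:system}
x(n)=A_nB_nx(n-1),\qquad n=1,2,\ldots\,.
\end{equation}
A sequence $\{A_n\in\setA\}$ is called a \emph{disturbance}, and a sequence $\{B_n\in\setB\}$ a \emph{control}. For $0\le m<n$ we put
\[
P_{m,n}=A_nB_n\cdots A_{m+1}B_{m+1},\qquad P_n=P_{0,n},\qquad
\Sigma_{m,n}=\setA B_n\cdots\setA B_{m+1}.
\]
Thus $\Sigma_{m,n}$ is the compact set of all values of $P_{m,n}$ for a given control, and $\Sigma_{m,l}=\Sigma_{n,l}\Sigma_{m,n}$ for $m<n<l$. Matrix norms are operator norms, and $\|\Sigma\|=\max_{X\in\Sigma}\|X\|$.

Let $\eta_n$ be the minimum of $\|\Sigma_{0,n}\|$ over all controls. Since $\eta_{m+n}\le\eta_m\eta_n$, the limit $\eta=\eta(\setA,\setB)=\lim\eta_n^{1/n}$ exists. Every control satisfies $\|(\Sigma_{0,n})^k\|\ge\eta_{nk}$ for all $k$, and therefore
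\begin{equation}\label{E:lower}
\rho(\Sigma_{0,n})\ge\eta^n,\qquad n=1,2,\ldots\,.
\end{equation}

\begin{definition}
A control is \emph{stabilizing} if $P_n\to0$ for every disturbance, that is, if all solutions of~\eqref{E:system} with this control tend to zero.
\end{definition}

\begin{proposition}[{\cite[Theorem~4.4]{K1}}]\label{P:periodic}
Let $\setA$ and $\setB$ be finite. A periodic stabilizing control exists if and only if $\eta(\setA,\setB)<1$.
\end{proposition}

We write $\sigma$ for the shift of sequences: $(\sigma z)_n=z_{n+1}$.

\begin{definition}
A sequence $z=\{z_n\}_{n\ge1}$ in a compact metric space is \emph{recurrent} if $\sigma^{s_k}z\to z$ termwise for some integers $s_k\to\infty$.
\end{definition}

For a sequence with finitely many values, in particular for a control, this means that every initial segment occurs again. Periodic, Sturmian and Toeplitz sequences are recurrent, and so is the Thue--Morse sequence. Recurrent controls form a residual subset of $\setB^{\mathbb N}$. By the Poincar\'e recurrence theorem, this subset has full measure for every shift-invariant probability measure.

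Proposition~\ref{P:periodic} rests on the fact that under a periodic stabilizing control the products converge exponentially, uniformly in the disturbance~\cite[Theorem~2]{K2}. Under a recurrent stabilizing control the largest product can instead grow exponentially.

\begin{proposition}\label{P:nonuniform}
There are finite sets $\setA$, $\setB$ of $(3\times3)$-matrices and a recurrent stabilizing control for which $\|\Sigma_{0,n}\|\ge2^{n/16-o(n)}$.
\end{proposition}

The proof is given in Section~\ref{S:examples}.

\section{Upper minimax joint spectral radius and recurrent controls}\label{S:main}

The next two theorems are our main results. The first strengthens Proposition~\ref{P:periodic}.

\begin{theorem}\label{T:crit}
Let $\setA$ be compact and $\setB$ finite. The following conditions are equivalent.
\begin{enumerate}[\rm(i)]
\item $\eta(\setA,\setB)<1$.
\item There are a periodic control and constants $C>0$, $\lambda\in(0,1)$ such that $\|P_n\|\le C\lambda^n$ for all disturbances and all $n$.
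\item There is a recurrent stabilizing control.
\item There is a recurrent control $\{B_n\}$ such that
\[
\limsup_{n\to\infty}\rho(A_nB_n\cdots A_1B_1)<1
\]
for every disturbance $\{A_n\}$ for which the sequence of pairs $\{(A_n,B_n)\}$ is recurrent.
\end{enumerate}
\end{theorem}

Condition~(iv) relaxes periodic stabilizability in three ways: the control is only recurrent, only recurrent disturbances are tested, and nothing is assumed about the norms of the products. Its sufficiency comes from the second theorem.

\begin{theorem}\label{T:BW}
Let $\setA$ be compact and $\setB$ finite. For every recurrent control $\{B_n\}$ there is a disturbance $\{A_n\}$ such that the sequence $\{(A_n,B_n)\}$ is recurrent and, for each $\varepsilon\in(0,1)$, the inequalities
\begin{equation}\label{E:BW}
\rho(A_nB_n\cdots A_1B_1)\ge(1-\varepsilon)\,\rho(\setA B_n\cdots\setA B_1)\ge(1-\varepsilon)\,\eta(\setA,\setB)^n
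\end{equation}
hold for infinitely many $n$.
\end{theorem}

No $n$th roots are taken in~\eqref{E:BW}. This is what allows Theorem~\ref{T:crit} to cover the borderline case $\eta=1$. One cannot take $\varepsilon=0$, even for finite $\setA$ and $\setB=\{I\}$, because the joint spectral radius need not be attained by a finite product~\cite{BM}. The theorems are proved in Sections~\ref{S:return}--\ref{S:proofcrit}.

\section{Spectral characteristics of matrix products and the role of recurrence}\label{S:other}

One of the problems in~\cite[Section~6]{K1} asks whether $\eta$ equals the upper or the lower limit of $\bar\eta_n^{1/n}$, where
\[
\bar\eta_n=\min_{B_i\in\setB}\max_{A_i\in\setA}\rho(A_nB_n\cdots A_1B_1).
\]
In this form the Berger--Wang formula fails.

\begin{example}\label{Ex:swap}
Let $\setA=\{\diag(1,0),\diag(0,1)\}$ and $\setB=\{I,S\}$, where $S$ interchanges the two coordinates. Under any control the disturbance can keep the state equal to a basis vector, so $\eta=1$. Under the control $S,I,I,\ldots$ each product $P_n$ is either zero or of the form $AS$ with $A\in\setA$. These matrices are nilpotent, so $\bar\eta_n=0$ for all $n$.
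\end{example}

A valid formula is obtained by minimizing over recurrent controls.

\begin{corollary}\label{C:formula}
For compact $\setA$ and finite $\setB$,
\[
\eta(\setA,\setB)=\min_{\{B_n\}}\,\sup_{\{A_n\}}\,\limsup_{n\to\infty}\rho(P_n)^{\frac1n}
=\min_{\{B_n\}}\,\sup_{\{A_n\}}\,\limsup_{n\to\infty}\|P_n\|^{\frac1n},
\]
where the suprema are over all disturbances and the minima are over recurrent controls. Both minima are attained.
\end{corollary}

Periodic controls need not attain these minima. For $\setA=\{I\}$ and $\setB=\{\diag(2,\frac12),\diag(\frac13,3)\}$ we have $\eta=1$, while every nonempty product has spectral radius greater than $1$.

The obstruction in Example~\ref{Ex:swap} can be built into every non-recurrent switching pattern. Thus the hypothesis of Theorem~\ref{T:BW} is exact.

\begin{theorem}\label{T:exact}
For a sequence $\{\omega_n\}$ in a finite set $\Lambda$ the following conditions are equivalent.
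\begin{enumerate}[\rm(i)]
\item The sequence $\{\omega_n\}$ is recurrent.
\item For all finite sets $\setA$, $\setB$, in all dimensions, and every map $B\colon\Lambda\to\setB$, the control $B_n=B(\omega_n)$ admits a disturbance with $\limsup_{n\to\infty}\rho(P_n)^{1/n}\ge\eta(\setA,\setB)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{T:exact} concerns spectral radii. For convergence of the products themselves, one exceptional term of the control is already enough to destroy the implication (iii)$\Rightarrow$(i) of Theorem~\ref{T:crit}.

\begin{theorem}\label{T:oneterm}
There are finite sets $\setA$, $\setB$ with $N=6$, $M=36$ and $\eta(\setA,\setB)\ge1$ that admit a stabilizing control $B_1,B_2,\ldots$ for which the sequence $B_2,B_3,\ldots$ is recurrent.
\end{theorem}

These statements are proved in Sections~\ref{S:proofcrit}--\ref{S:examples}.

\section{Comments and open problems}\label{S:comments}

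\begin{remark}
Question~1 of~\cite{K2} asks whether a system with a stabilizing control has a possibly different control with $\|\Sigma_{0,n}\|\le C\lambda^n$ for some $\lambda<1$. The latter property is equivalent to $\eta<1$. For finite $\setB$, Theorem~\ref{T:crit} gives a positive answer whenever the given control is recurrent, and Theorem~\ref{T:oneterm} shows that some restriction is needed. By Proposition~\ref{P:nonuniform}, the control may indeed have to be changed.
\end{remark}

\begin{remark}
Recurrent switching signals were studied by Dai, Huang and Xiao~\cite{DHX} for systems with a single switching signal and a common non-strict Lyapunov matrix. The block form in Lemma~\ref{L:structure} below is related to the canonical form of translation-invariant matrix product states~\cite{PVWC} and to the reducibility theory of ergodic sequences of quantum channels~\cite{ES}. Our lemma concerns an individual recurrent sequence, which need not be typical for any invariant measure.
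\end{remark}

The proof uses the exact repetition of finite segments of the control. For an infinite set $\setB$, recurrence gives only approximate repetition.

\begin{problem}
Does Theorem~\ref{T:crit} hold for infinite compact sets $\setB$?
\end{problem}

Theorem~\ref{T:oneterm} gives one switching pattern for which the criterion fails. It does not describe all of them.

\begin{problem}
For which sequences $\{\omega_n\}$ in a finite set is it true, for all finite $\setA$ and $\setB$, that a stabilizing control of the form $B_n=B(\omega_n)$ can exist only when $\eta(\setA,\setB)<1$?
\end{problem}

\section{Proofs}\label{S:proofs}

In Sections~\ref{S:return}--\ref{S:proofBW} a recurrent control $\{B_n\}$ is fixed, and the products act on $\mathbb C^N$. We use three standard facts about compact sets of matrices. The joint spectral radius of a block triangular set is the largest of the joint spectral radii of its diagonal blocks~\cite{BW,Jungers}. Next, $\rho(\Sigma\Sigma')=\rho(\Sigma'\Sigma)$. Finally, for a single matrix $G$, the set $\{X\otimes G:X\in\Gamma\}$ has joint spectral radius $\rho(\Gamma)\rho(G)$. The last two facts follow directly from the definition.

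\subsection{Recurrent sequences and return sets}\label{S:return}

The following lifting property is a standard tool of topological dynamics; see~\cite{Ellis} and~\cite[Chapter~8]{Furst} for the method.

\begin{lemma}\label{L:lift}
Let $\omega$ be a recurrent sequence in a finite set $\Lambda$, and let $z$ be any sequence in a compact metric space $K$. There is a sequence $\tilde z$ in $K$ such that the sequence of pairs $(\omega,\tilde z)$ is recurrent and is the termwise limit of $\sigma^{s_k}(\omega,z)$ for some $s_k\to\infty$.
\end{lemma}

\begin{proof}
Let $Y$ be the compact metrizable space of sequences in $\Lambda\times K$. Let $E$ be the set of cluster points of $\sigma,\sigma^2,\ldots$ in the space $Y^Y$ with the topology of pointwise convergence. Then $E$ is a compact semigroup under composition, and the maps $f\mapsto f\circ g$ are continuous. For $f\in E$, the $\Lambda$-component of $f(y)$ depends only on the $\Lambda$-component of $y$. Hence the maps $f\in E$ that send the $\Lambda$-component $\omega$ to itself form a closed subsemigroup. It is nonempty because $\omega$ is recurrent.

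By the Ellis--Numakura lemma~\cite{Ellis}, a nonempty compact Hausdorff semigroup with multiplication continuous on one side contains an idempotent. Take an idempotent $f$ in our subsemigroup and put $(\omega,\tilde z)=f(\omega,z)$. Then $f(\omega,\tilde z)=(\omega,\tilde z)$. Both assertions follow, since $f(y)$ is a cluster point of $\{\sigma^sy\}$ for every $y\in Y$.
\end{proof}

A \emph{coding} is a recurrent sequence $\omega$ with finitely many values such that $\omega_m=\omega_n$ implies $B_m=B_n$. The control itself is a coding. The \emph{return sets} of a coding $\omega$ are the sets
\[
R(t,h)=\{t+s:~s\ge0,~~\omega_{s+i}=\omega_i\text{ for }1\le i\le t+h\},\qquad t\ge1,\ h\ge0.
\]
The set $R(t,h)$ is infinite and its least element is $t$. A return set $R=R(t,h)$ has the following two properties.
\begin{enumerate}
\item[(R1)] If $n\in R$ and $h'\ge h$, then $R(n,h')\subseteq R$.
\item[(R2)] Let $F\subset R$ be finite, and let $\omega_{s+i}=\omega_i$ for $1\le i\le\max F+h$. Then $F+s\subset R$, and $\Sigma_{m+s,n+s}=\Sigma_{m,n}$ for all $m<n$ in $F$.
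\end{enumerate}
Indeed, if $t+s'\in F$ and $1\le i\le t+h$, then $\omega_{s+s'+i}=\omega_{s'+i}=\omega_i$. This proves the inclusion in~(R2), and (R1) is the case $F=\{n\}$. The equality in~(R2) holds because $\omega$ determines the control.

We say that a statement holds for $r$ \emph{near} $n$ if it holds for all $r\in R(n,h')$ when $h'$ is large enough. Note that such $r$ satisfy $r\ge n$. By~(R2), any finite family of sets $\Sigma_{m,l}$ with $m,l\in R$ is reproduced after a shift by $r-n$, for $r$ near $n$.

\subsection{Block form of the products between return times}\label{S:structure}

\begin{lemma}\label{L:structure}
There are a coding $\omega$, a return set $R$ of $\omega$, an integer $g\ge1$, a constant $c\in(0,1]$, and subspaces $0=L_0\subset L_1\subset\dots\subset L_p=\mathbb C^N$ invariant under all $\Sigma_{m,n}$ with $m<n$ in $R$, such that each quotient $V=L_j/L_{j-1}$ is of one of the following two types.
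\begin{enumerate}[\rm(a)]
\item The set $\Sigma_{m,n}$ acts on $V$ as zero whenever $m,n\in R$ and $n-m\ge g$.
\item There is a decomposition $V=V'\otimes H$ with the following property. For all $m<n$ in $R$ there is an invertible operator $G_{m,n}$ on $H$ such that every $X\in\Sigma_{m,n}$ acts on $V$ as $X'\otimes G_{m,n}$ for some operator $X'$ on $V'$. The set $\Gamma_{m,n}=\{X':X\in\Sigma_{m,n}\}$ differs from $\{0\}$ and, in a fixed norm on $V'$,
\begin{equation}\label{E:mix}
\max_{X'\in\Gamma_{m,n}}\|X'x\|\ge c\,\|\Gamma_{m,n}\|\,\|x\|\qquad\text{for all }x\in V',\text{ if }n-m\ge g.
\end{equation}
\end{enumerate}
\end{lemma}

In case~(b) the disturbance has no influence on the factor $H$. On the factor $V'$ it can stretch any given vector by at least a fixed fraction of the largest possible amount. Since $\Gamma_{m,n}\ne\{0\}$, the set $\Sigma_{m,n}$ determines $G_{m,n}$ up to a nonzero scalar, and~\eqref{E:mix} does not depend on this scalar. For $m<n<l$ one may take $G_{m,l}=G_{n,l}G_{m,n}$, which gives $\Gamma_{m,l}=\Gamma_{n,l}\Gamma_{m,n}$.

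\begin{proof}
For a return set $R$, let $\algM(R)$ be the unital complex algebra generated by the sets $\Sigma_{m,n}$ with $m<n$ in $R$. Among all codings and all their return sets, choose a coding $\omega$ and a return set $R_0$ for which $\dim\algM(R_0)$ is least. Let $\{L_j\}$ be a composition series of the $\algM(R_0)$-module $\mathbb C^N$. If $R'\subseteq R_0$ is a return set of any coding, then $\algM(R')=\algM(R_0)$ by minimality. So each quotient $V$ has the following property.
\begin{enumerate}
\item[(I)] If $R'\subseteq R_0$ is a return set of any coding, then $0$ and $V$ are the only subspaces of $V$ invariant under all $\Sigma_{m,n}$ with $m<n$ in $R'$.
\end{enumerate}

Fix a quotient $V$ and a return set $R\subseteq R_0$ of $\omega$. We will find a return set of $\omega$ inside $R$ on which (a) or~(b) holds for $V$. This suffices: both properties pass to smaller return sets, so the quotients can be treated one after another, and at the end we take the largest $g$ and the smallest $c$.

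From now on time indices belong to $R$ unless stated otherwise. Let $W_{m,n}\subseteq\End V$ be the linear span of the operators induced by $\Sigma_{m,n}$. For a vector or a subspace $U$ of $V$, let $W_{m,n}U$ be the span of its images under these operators. Then $W_{m,l}U=W_{n,l}(W_{m,n}U)$ for $m<n<l$. Call a family of subspaces $\{U_n\}$ \emph{invariant} if $W_{m,n}U_m\subseteq U_n$ for $m<n$. We will use the following consequence of~(I).
\begin{enumerate}
\item[(II)] Let $\{U_n\}$ be an invariant family indexed by a return set of $\omega$ inside $R$. Suppose either that for every $n$ we have $U_r\subseteq U_n$ for $r$ near $n$, or that for every $n$ we have $U_r\supseteq U_n$ for $r$ near $n$. Then a member of least dimension in the first case, or of greatest dimension in the second, equals $0$ or $V$.
\end{enumerate}
Indeed, such a member $U_n$ equals $U_r$ for all $r$ in some return set $R(n,h')$, and (I) applies.

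\medskip
\emph{Step 1: kernels and ranges.} Suppose that $W_{m,n}=0$ for some $m<n$, and put $g=n-m$. By~(R2), for $r$ near $m$ we have $r+g\in R$ and $W_{r,r+g}=0$. Hence $W_{r,l}=0$ for all $l\ge r+g$, and (a) holds on a return set $R(m,h')$. We may therefore assume that all $W_{m,n}$ are nonzero. We claim that then
\begin{equation}\label{E:nondeg}
W_{m,n}x\ne0\quad\text{and}\quad W_{m,n}V=V\qquad\text{for all }m<n\text{ and all }x\ne0.
\end{equation}

The subspaces $\{x:W_{m,n}x=0\}$ increase with $n$. Their union $K_m$ thus coincides with one of them, and so $K_m\ne V$. The family $\{K_m\}$ is invariant, and by~(R2) we have $K_r\supseteq K_m$ for $r$ near $m$. By~(II), a member of greatest dimension is zero. Hence all $K_m$ are zero.

Next, let $t_0=\min R$, and put $U_{t_0}=V$ and $U_n=W_{t_0,n}V$ for $n>t_0$. This is an invariant family of nonzero subspaces. If $n>t_0$ and $r=n+s$ is near $n$, then~(R2) gives $t_0+s\in R$ and
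\[
U_r=W_{t_0+s,n+s}U_{t_0+s}\subseteq W_{t_0,n}V=U_n.
\]
For $n=t_0$ the inclusion $U_r\subseteq U_n$ is trivial. By~(II), all $U_n$ equal $V$. Since $W_{m,n}U_m=U_n$, this proves~\eqref{E:nondeg}.

\medskip
\emph{Step 2: splitting into minimal invariant families.} Put
\[
\delta_m(x)=\max_{n>m}\dim W_{m,n}x,\qquad q=\min_{m\in R,\ x\ne0}\delta_m(x),\qquad Z_m=\{x\in V:~\delta_m(x)\le q\}.
\]
Clearly $XZ_m\subseteq Z_n$ for $X\in W_{m,n}$. Each condition $\dim W_{m,n}x\le q$ is a system of polynomial equations in $x$. By the Hilbert basis theorem, finitely many values of $n$ suffice to define $Z_m$. Hence, by~(R2), $Z_r\subseteq Z_m$ for $r$ near $m$.

The set $Z_m$ contains a nonzero vector for some $m=m_0$, and by~\eqref{E:nondeg} it does so for all $m\ge m_0$. Applying~(II) to the family $\{\lin Z_m\}$ on a return set $R(m_0,h')\subseteq R$, we find $t_1$ with $\lin Z_{t_1}=V$.

For a nonzero $x\in Z_{t_1}$ and $n>t_1$, put $S_n(x)=W_{t_1,n}x$. These subspaces are nonzero, have dimension at most $q$, and satisfy $W_{m,n}S_m(x)=S_n(x)$. Moreover,
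\begin{equation}\label{E:simple}
0\ne y\in S_m(x)\quad\Longrightarrow\quad W_{m,n}y=S_n(x)\ \text{ for all large }n.
\end{equation}
Indeed, $\delta_m(y)\ge q$, so for some $n$ the subspace $W_{m,n}y$ of $S_n(x)$ has dimension at least $q$. It then equals $S_n(x)$, and the equality persists for larger $n$.

Since $Z_{t_1}$ spans $V$, by~\eqref{E:nondeg} there are nonzero $y_1,\ldots,y_k\in Z_{t_1}$ and $t_2>t_1$ such that
\[
S_n(y_1)+\dots+S_n(y_k)=V\qquad\text{for all }n\ge t_2.
\]
Choose these data with $k$ as small as possible. Then the sum is direct for all $n\ge t_2$. Otherwise some $S_m(y_j)$ would share a nonzero vector with the sum of the other summands. By~\eqref{E:simple}, the summand $S_n(y_j)$ could then be omitted for all large $n$, contrary to the choice of $k$.

Let $Q_n$ be the projection onto $S_n(y_1)$ along the other summands. All summands form invariant families, so
\begin{equation}\label{E:proj}
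XQ_m=Q_nX\qquad\text{for }X\in W_{m,n},\quad t_2\le m<n.
\end{equation}

\medskip
\emph{Step 3: the tensor decomposition.} Let $\algE_m$ be the set of operators $T\in\End V$ such that for each $n>m$ there is an operator $\phi_{m,n}(T)$ with
\begin{equation}\label{E:intertwine}
XT=\phi_{m,n}(T)X\qquad\text{for all }X\in W_{m,n}.
\end{equation}
This is a unital algebra. By~\eqref{E:nondeg}, the operator $\phi_{m,n}(T)$ is unique and $\phi_{m,n}$ is an injective homomorphism. For $T\in\algE_m$, $X\in W_{m,n}$ and $Y\in W_{n,l}$ we have
\[
Y\phi_{m,n}(T)X=YXT=\phi_{m,l}(T)YX.
\]
The ranges of the operators $X$ span $V$, so $Y\phi_{m,n}(T)=\phi_{m,l}(T)Y$. Thus $\phi_{m,n}$ maps $\algE_m$ into $\algE_n$, and $\phi_{m,l}=\phi_{n,l}\circ\phi_{m,n}$. In particular, $\dim\algE_m$ is nondecreasing in $m$.

Put $t=t_2$ and $\algE=\algE_t$. For each $n$, the solvability of~\eqref{E:intertwine} is a linear condition on $T$. So finitely many values of $n$ suffice to define $\algE$, and by~(R2) we have $\algE_r\subseteq\algE$ for $r$ near $t$. Comparing dimensions, we get $\algE_r=\algE$ on a return set $R'=R(t,h')\subseteq R$. For $m<n$ in $R'$, the map $\phi_{m,n}$ is therefore an automorphism of $\algE$, and it is determined by the set $\Sigma_{m,n}$.

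We show that the algebra $\algE$ is simple. Its radical $J$ is preserved by automorphisms. Hence, by~\eqref{E:intertwine}, the subspace $JV$ is invariant under all $\Sigma_{m,n}$ with $m<n$ in $R'$. Since $J$ is nilpotent, $JV\ne V$. By~(I) we get $JV=0$, that is, $J=0$. Thus $\algE$ is semisimple.

The automorphisms $\phi_{m,n}$ permute the finite set of primitive central idempotents of $\algE$. Let $e$ be one of them. Put $z_n=\phi_{t,n}(e)$ for $n\in R'\setminus\{t\}$, and $z_n=e$ for all other positive integers $n$. Then
\begin{equation}\label{E:labels}
z_n=\phi_{m,n}(z_m)\qquad\text{for all }m<n\text{ in }R'.
\end{equation}
Let $(\omega,\tilde z)=\lim\sigma^{s_k}(\omega,z)$ be the recurrent sequence given by Lemma~\ref{L:lift}. For fixed $m<n$ in $R'$ and large $k$, property~(R2) shows that $m+s_k,n+s_k\in R'$ and $\phi_{m+s_k,n+s_k}=\phi_{m,n}$. So $\tilde z$ also satisfies~\eqref{E:labels}.

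The sequence $(\omega,\tilde z)$ is a coding. Its return set $R''$ with parameters $(t,h')$ lies in $R'$, and $\tilde z_n=\tilde z_t$ for all $n\in R''$. By~\eqref{E:intertwine} and~\eqref{E:labels}, the nonzero subspace $\tilde z_tV$ is invariant under all $\Sigma_{m,n}$ with $m<n$ in $R''$. By~(I), the idempotent $\tilde z_t$ is the identity. Hence $\algE$ is simple.

Consequently $\algE$ is isomorphic to a full matrix algebra, and there is a decomposition $V=V'\otimes H$ with $\algE=I\otimes\End H$. Automorphisms of $\End H$ are inner. So for $m<n$ in $R'$ there is an invertible $G_{m,n}$ such that $\phi_{m,n}$ is conjugation by $I\otimes G_{m,n}$. For $X\in W_{m,n}$, the operator $(I\otimes G_{m,n})^{-1}X$ commutes with $\algE$ by~\eqref{E:intertwine}, and therefore has the form $X'\otimes I$. Thus $X=X'\otimes G_{m,n}$. By~\eqref{E:nondeg}, the ranges of the operators in $\Gamma_{m,n}$ span $V'$.

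\medskip
\emph{Step 4: inequality~\eqref{E:mix}.} In this step time indices belong to $R'$. By~\eqref{E:proj}, the projections $Q_n$ lie in $\algE$. Hence $S_n(y_1)=V'\otimes H_n$ for some nonzero subspaces $H_n\subseteq H$. Take nonzero vectors $x\in V'$ and $u\in H_t$. By~\eqref{E:simple}, for all large $n$,
\[
\lin(\Gamma_{t,n}x)\otimes G_{t,n}u=W_{t,n}(x\otimes u)=V'\otimes H_n,
\]
and so $\lin(\Gamma_{t,n}x)=V'$. The sets $\{x:\lin(\Gamma_{t,n}x)=V'\}$ are open, increase with $n$, and cover the unit sphere of $V'$. Hence one of them, say with $n=t+g$, contains the sphere. By compactness there is $\gamma>0$ such that
\begin{equation}\label{E:gamma}
\max_{Y\in\Gamma_{t,t+g}}|\xi(Yx)|\ge\gamma\|\xi\|\,\|x\|
\end{equation}
for all $x\in V'$ and all linear functionals $\xi$ on $V'$.

For $m$ near $t$, property~(R2) gives $m+g\in R'$ and $\Sigma_{m,m+g}=\Sigma_{t,t+g}$. If $n\ge m+g$, then with a suitable choice of scalars $\Gamma_{m,n}=\Gamma_{m+g,n}\Gamma_{t,t+g}$, where $\Gamma_{n,n}=\{I\}$. Choose $Z\in\Gamma_{m+g,n}$ and a functional $\zeta$ of norm $1$ with $\|\zeta\circ Z\|=\|\Gamma_{m+g,n}\|$. Applying~\eqref{E:gamma} to $\xi=\zeta\circ Z$, we obtain
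\[
\max_{X'\in\Gamma_{m,n}}\|X'x\|\ge\gamma\,\|\Gamma_{m+g,n}\|\,\|x\|\ge\frac{\gamma}{\|\Gamma_{t,t+g}\|}\,\|\Gamma_{m,n}\|\,\|x\|.
\]
So (b) holds on the return set $R(t,h'')$ of $\omega$ for large $h''$. The lemma is proved.
\end{proof}

\subsection{Proof of Theorem~\ref{T:BW}}\label{S:proofBW}

Let $\omega$, $R$, $g$ and $c$ be as in Lemma~\ref{L:structure}, and put $t=\min R$. For each quotient $V=V'\otimes H$ of type~(b) we construct a time-dependent analogue of a Barabanov norm~\cite{Bar} on $V'$.

Let $\setN$ be the set of norms $\nu$ on $V'$ with $c\|x\|\le\nu(x)\le\|x\|$ for all $x$. By the Arzel\`a--Ascoli theorem it is compact for uniform convergence on the unit ball. So the metric space
\[
K_V=\{(A,\nu,x)\in\setA\times\setN\times V':~\nu(x)=1\}
\]
is compact. Call a sequence $\{(A_n,\nu_n,x_n)\}_{n\ge1}$ in $K_V$ \emph{extremal} if for all $m<n$ in $R$ the scalar in $G_{m,n}$ can be chosen so that
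\begin{equation}\label{E:extremal}
\nu_n(X'x)\le\nu_m(x)\quad\text{for all }X'\in\Gamma_{m,n},\ x\in V',\qquad\text{and}\qquad P'_{m,n}x_m=x_n.
\end{equation}
Here $P_{m,n}$ is formed with the disturbance $\{A_n\}$ and the fixed control.

\begin{lemma}\label{L:extremal}
One can choose an extremal sequence for each quotient of type~{\rm(b)} in such a way that $\omega$ and all these sequences together form a recurrent sequence.
\end{lemma}

\begin{proof}
We first construct an extremal sequence for one quotient. For $m,l\in R$ with $l\ge m+g$, put
\[
\nu_m^l(x)=\max_{X'\in\Gamma_{m,l}}\frac{\|X'x\|}{\|\Gamma_{m,l}\|}.
\]
By~\eqref{E:mix}, $\nu_m^l\in\setN$. A diagonal argument gives a sequence of indices $l\to\infty$ along which $\nu_m^l\to\nu_m\in\setN$ for every $m\in R$.

Let $m<n$ be consecutive elements of $R$. The sets $\Gamma_{m,l}$ and $\Gamma_{n,l}\Gamma_{m,n}$ differ by a scalar factor, so the function $x\mapsto\max_{X'\in\Gamma_{m,n}}\nu_n^l(X'x)$ is proportional to $\nu_m^l$. In the limit, $x\mapsto\max_{X'\in\Gamma_{m,n}}\nu_n(X'x)$ is proportional to $\nu_m$. It is not identically zero, because $\Gamma_{m,n}\ne\{0\}$. We may thus rescale $G_{m,n}$ so that
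\[
\max_{X'\in\Gamma_{m,n}}\nu_n(X'x)=\nu_m(x),\qquad x\in V'.
\]
Start with any $x_t$ such that $\nu_t(x_t)=1$. Given $x_m$, choose $A_{m+1},\ldots,A_n$ so that $P'_{m,n}$ attains this maximum at $x=x_m$, and put $x_n=P'_{m,n}x_m$. Then $\nu_n(x_n)=1$, and~\eqref{E:extremal} holds for consecutive elements of $R$. By composition it holds for all $m<n$ in $R$. The entries not yet defined are chosen arbitrarily, subject to $\nu_n(x_n)=1$.

Let $z$ be the resulting sequence in the product of the spaces $K_V$, and let $(\omega,\tilde z)=\lim\sigma^{s_k}(\omega,z)$ be the recurrent sequence given by Lemma~\ref{L:lift}. We check that each component of $\tilde z$ is extremal.

Fix a quotient, indices $m<n$ in $R$, and a choice of $G_{m,n}$. By~(R2), for large $k$ we have $m+s_k,n+s_k\in R$ and $\Sigma_{m+s_k,n+s_k}=\Sigma_{m,n}$. Use the fixed operator $G_{m,n}$ to define $X'$ on this set. Then extremality of the original sequence gives complex numbers $\kappa_k$ with
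\[
\nu_{n+s_k}(\kappa_kX'x)\le\nu_{m+s_k}(x)\quad(X'\in\Gamma_{m,n},\ x\in V'),\qquad
\kappa_kP'_{m+s_k,n+s_k}x_{m+s_k}=x_{n+s_k}.
\]
The inequality implies $|\kappa_k|\le(c\|\Gamma_{m,n}\|)^{-1}$. Pass to the limit along a subsequence with $\kappa_k\to\kappa$. The right-hand side of the equality has a nonzero limit, so $\kappa\ne0$. We obtain~\eqref{E:extremal} for the limit sequence, with $\kappa^{-1}G_{m,n}$ in place of $G_{m,n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:BW}]
The second inequality in~\eqref{E:BW} follows from~\eqref{E:lower}, so we prove the first. Take the sequences of Lemma~\ref{L:extremal}. Choose integers $s_k\to\infty$ along which the shifts of $\omega$ and of all these sequences converge to the sequences themselves. Below we write $s=s_k$ and take $k$ large. Then $s>\max\{t,g\}$, $t+s\in R$ and $\Sigma_{s,s+t}=\Sigma_{0,t}$. Hence
\begin{equation}\label{E:cyclic}
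\Sigma_{t,t+s}=\Sigma_{0,t}\Sigma_{t,s},\qquad \rho(\Sigma_{t,t+s})=\rho(\Sigma_{t,s}\Sigma_{0,t})=\rho(\Sigma_{0,s}).
\end{equation}

If this joint spectral radius is zero for infinitely many $k$, then any constant disturbance has the required properties. Otherwise, after passing to a subsequence, it is positive and is attained on the same quotient $V$ for all $k$. This quotient is of type~(b). Let $\{(A_n,\nu_n,x_n)\}$ be its extremal sequence. The sequence $\{(A_n,B_n)\}$ is recurrent, and we show that it satisfies~\eqref{E:BW}.

Choose $G_{t,t+s}$ as in~\eqref{E:extremal}. Since $\nu_{t+s}\to\nu_t$, the numbers $\alpha_k=\max_{x\ne0}\nu_t(x)/\nu_{t+s}(x)$ tend to $1$. By~\eqref{E:extremal},
\[
\nu_t(X'x)\le\alpha_k\nu_{t+s}(X'x)\le\alpha_k\nu_t(x),\qquad X'\in\Gamma_{t,t+s}.
\]
So the sets $\Gamma_{t,t+s}$ are bounded uniformly in $k$, and $\rho(\Gamma_{t,t+s})\le\alpha_k$. By~\eqref{E:cyclic} and the choice of $V$,
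\begin{equation}\label{E:above}
\rho(\Sigma_{0,s})=\rho(\Gamma_{t,t+s})\,\rho(G_{t,t+s})\le\alpha_k\,\rho(G_{t,t+s}).
\end{equation}

Now consider $C_k=P_{0,t}P_{t,s}$. This matrix belongs to $\Sigma_{t,t+s}$ by~\eqref{E:cyclic}, and it has the same spectral radius as $P_s=P_{t,s}P_{0,t}$. Fix a basis $Y_1,\ldots,Y_d\in\Sigma_{0,t}$ of the linear span of $\Sigma_{0,t}$. The matrices $P_{s,s+t}\in\Sigma_{0,t}$ tend to $P_{0,t}$, so
\[
C_k-P_{t,t+s}=(P_{0,t}-P_{s,s+t})P_{t,s}=\sum_{i=1}^d\varepsilon_{k,i}\,Y_iP_{t,s},\qquad \varepsilon_{k,i}\to0\ \text{ as }k\to\infty.
\]
(For finite $\setA$ this difference is simply zero for large $k$.) Each $Y_iP_{t,s}$ lies in $\Sigma_{t,t+s}$, the map $X\mapsto X'$ is linear, and the sets $\Gamma_{t,t+s}$ are uniformly bounded. Hence $C_k'-P'_{t,t+s}\to0$.

Since $P'_{t,t+s}x_t=x_{t+s}\to x_t$, it follows that $C_k'x_t\to x_t$. Thus every limit point of the bounded sequence $\{C_k'\}$ has the eigenvalue $1$. By continuity of the spectral radius, $\liminf\rho(C_k')\ge1$. The matrix $C_k$ acts on $V$ as $C_k'\otimes G_{t,t+s}$, so~\eqref{E:above} gives
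\[
\rho(P_s)=\rho(C_k)\ge\rho(C_k')\,\rho(G_{t,t+s})\ge\frac{\rho(C_k')}{\alpha_k}\,\rho(\Sigma_{0,s}).
\]
For each $\varepsilon\in(0,1)$ this yields~\eqref{E:BW} with $n=s_k$ for all large $k$. The theorem is proved.
\end{proof}

\subsection{Proofs of Theorem~\ref{T:crit} and Corollary~\ref{C:formula}}\label{S:proofcrit}

\begin{proof}[Proof of Theorem~\ref{T:crit}]
The implication (i)$\Rightarrow$(ii) is proved as in~\cite{K1}. If $\eta<1$, there are $B_1,\ldots,B_k$ with $\|\Sigma_{0,k}\|<1$. Repeating them periodically gives $\|P_{jk}\|\le\|\Sigma_{0,k}\|^j$ for all $j$, and products of fewer than $k$ factors $AB$ are bounded. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate.

Finally, suppose that $\eta\ge1$. By Theorem~\ref{T:BW}, every recurrent control admits a disturbance for which $\{(A_n,B_n)\}$ is recurrent and $\limsup\rho(P_n)\ge1$. So (iv) fails. This proves (iv)$\Rightarrow$(i).
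\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:formula}]
By Theorem~\ref{T:BW}, both suprema are at least $\eta$ for every recurrent control. It remains to find a recurrent control with $\limsup\|\Sigma_{0,n}\|^{1/n}\le\eta$.

Let $w_k$ be a word of $k$ control matrices at which the minimum $\eta_k$ is attained. Consider the control $w_1u_1w_2u_2\ldots$\,, where $u_k$ repeats the first $\lfloor\sqrt k\rfloor$ terms of the part already written. This control is recurrent. Its first $n$ terms consist of $O(\sqrt n)$ complete words $w_k$ and $O(n^{3/4})$ other terms. For any $\lambda>\eta$ there is $C$ with $\eta_k\le C\lambda^k$ for all $k$. By submultiplicativity, $\|\Sigma_{0,n}\|\le\lambda^ne^{o(n)}$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{T:exact}}\label{S:proofexact}

The implication (i)$\Rightarrow$(ii) follows from Theorem~\ref{T:BW}. Suppose that $\{\omega_n\}$ is not recurrent. Then some initial segment $u=\omega_1\ldots\omega_l$, with $l\ge1$, occurs only at the beginning.

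Take a real space with basis vectors $e_{w,j}$, where $w\in\Lambda^l$ and $j\in\mathbb Z/(l+1)\mathbb Z$. For $a\in\Lambda$, let $w'$ be the word formed by the last $l$ letters of $wa$, and define
\[
B(a)e_{w,j}=\begin{cases}e_{w',j+1}&\text{if }w'=u,\\ e_{w',j}&\text{if }w'\ne u.\end{cases}
\]
Let $\setB=\{B(a):a\in\Lambda\}$. Let $\setA$ consist of the coordinate projections $\Pi_j$ onto the subspaces $\lin\{e_{w,j}:w\in\Lambda^l\}$. All products send basis vectors to basis vectors or to zero. Under any control, the disturbance can keep the state equal to a basis vector. So $\eta_n=1$ in the $\ell^1$-norm, and $\eta=1$.

Now let $B_n=B(\omega_n)$, take any disturbance, and let $n\ge l$. The range of $P_n$ lies in the line spanned by $e_{v,j}$, where $v=\omega_{n-l+1}\ldots\omega_n$ and $A_n=\Pi_j$. Apply $B_1,\ldots,B_n$ in turn to $e_{v,j}$. The second index increases at step $l$ and at no later step, so its total increase $k$ satisfies $1\le k\le l$. Hence $P_ne_{v,j}$ is either $0$ or $e_{v,j+k}$. The latter vector is not in the range of $P_n$, because $j+k\ne j$. Therefore $P_n^2=0$.

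Thus $\rho(P_n)=0$ for all disturbances and all $n\ge l$, and (ii) fails. \qed

\subsection{Proofs of Proposition~\ref{P:nonuniform} and Theorem~\ref{T:oneterm}}\label{S:examples}

In this section we use the max-norm. The first construction alternates long stretches of growth and decay, an idea that goes back to Perron~\cite{Perron}.

\begin{proof}[Proof of Proposition~\ref{P:nonuniform}]
Define a binary sequence by $\beta_1=\beta_2=0$ and, for $j\ge1$,
\[
\beta_n=\begin{cases}\beta_{n-2^j}&\text{if }2^j<n\le2^j+j,\\ j\bmod2&\text{if }2^j+j<n\le2^{j+1}.\end{cases}
\]
The first line makes the sequence recurrent, and it affects only $O(\log^2n)$ of the first $n$ terms. Summing the lengths of alternate blocks, we see that each symbol occupies at most $2n/3+o(n)$ of the first $n$ places.

Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$, and put
\[
D_0=\diag(2^{8},2^{-24},2^{-1}),\qquad D_1=\diag(2^{-24},2^{8},2^{-1}).
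\]
For $i=0,1,2$, let $J_i$ be the matrix that fixes $e_0$ and $e_1$ and sends $e_2$ to $e_i$. Take $\setA=\{J_0,J_1,J_2\}$, $\setB=\{D_0,D_1\}$ and $B_n=D_{\beta_n}$.

A solution that starts at a basis vector always lies on a coordinate axis, and it changes axis at most once. If it stays on the axis of $e_2$, its norm is $2^{-n}$. Otherwise the binary logarithm of its norm is at most
\[
8\cdot\tfrac23n-24\cdot\tfrac13n+o(n)=-\tfrac83n+o(n).
\]
So the control is stabilizing.

Let $f(n)$ be the maximum of $\|P_ne_2\|$ over all disturbances. Write $n=2^j(1+\tau)$ with $0<\tau\le1$. The disturbance can move the solution to the axis of $e_{j\bmod2}$ at step $2^j$, or to the axis of $e_{(j-1)\bmod2}$ at step $2^{j-1}$. The corresponding values of $\log_2\|P_ne_2\|$ are
\[
2^j(-1+8\tau)+O(\log^2n)\qquad\text{and}\qquad2^j\bigl(\tfrac72-24\tau\bigr)+O(\log^2n).
\]
Their average with weights $\frac34$ and $\frac14$ is $2^j/8+O(\log^2n)$. Since $2^j\ge n/2$, we obtain $\|\Sigma_{0,n}\|\ge f(n)\ge2^{n/16-o(n)}$.
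\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:oneterm}]
Keep the notation of the preceding proof, and put $f(0)=1$ and $c=\inf_{n\ge0}f(n)$. Then $0<c\le1$. We add a factor that penalizes every departure from the sequence $\{\beta_n\}$. Let $L=2^{25}$, and put
\[
T_\beta=\begin{bmatrix}L&-L\beta\\0&1\end{bmatrix}\quad(\beta=0,1),\qquad
\theta_n=\sum_{k\ge0}\beta_{n+k+1}L^{-k}\in[0,2].
\]
The matrix $T_\beta$ sends $(y,1)$ to $(L(y-\beta),1)$. So $T_{\beta_{n+1}}$ sends $(\theta_n,1)$ to $(\theta_{n+1},1)$, while the other matrix sends it to $(\theta_{n+1}\pm L,1)$. Moreover, $|L(y-\beta)|\ge2^{24}|y|$ whenever $|y|\ge2$.

In $\mathbb R^6=\mathbb R^3\otimes\mathbb R^2$, let $v=e_2\otimes(\theta_0,1)$. To the symbols $0$, $1$ and $*$ we assign the sets
\[
\Sigma(\beta)=\{(J_iD_\beta)\otimes T_\beta:~i=0,1,2\},\qquad
\Sigma(*)=\{x\mapsto c^{-1}x^{(i)}v:~i=1,\ldots,6\},
\]
where $x^{(i)}$ is the $i$th coordinate of $x$. List each set $\Sigma(a)$ as six matrices, with repetitions if necessary, and stack them into a $(36\times6)$-matrix $B(a)$. Let $\setB=\{B(0),B(1),B(*)\}$, and let $\setA$ consist of the six $(6\times36)$-matrices that select one block. Then $\setA B(a)=\Sigma(a)$.

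Consider the control $B(*),B(\beta_1),B(\beta_2),\ldots$\,, which is recurrent from its second term on. After the first step the state is $\kappa v$ for some number $\kappa$. After $n$ further steps it is $\kappa\,y(n)\otimes(\theta_n,1)$, where $y(n)$ is a solution of the three-dimensional system above. Since $y(n)\to0$, the control is stabilizing.

It remains to show that $\eta\ge1$. We claim that for any binary word of controls, with initial state $v$, the disturbance can make the norm of the final state at least $c$. Let $n$ be the length of the longest common initial segment of the word and $\{\beta_i\}$, and let $k\ge0$ be the number of remaining letters. The disturbance can give the first tensor factor the norm $f(n)\ge c$ at step $n$. This factor lies on a coordinate axis, so its final norm is at least $2^{-24k}c$. By the properties of $T_\beta$ noted above, the second factor has final norm at least $2^{24k}$. The claim follows.

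An arbitrary word of controls is divided by the symbols $*$ into binary words, possibly empty. If the state has norm at least $c$ just before a symbol $*$, the disturbance can turn it into $\kappa v$ with $|\kappa|\ge1$. By induction, starting from $v$, the disturbance can make the final norm at least $c$ for every word. Hence $\eta_n\ge c/\|v\|$ for all $n$, and $\eta\ge1$. The theorem is proved.
\end{proof}

\end{document}
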